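# Safe Meta-Reinforcement Learning via Corrected Policy Adaptation: The Optimality–Safety Threshold after $K$ Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much reward a meta-RL agent must give up when every policy it runs on a new task has to be safe. A recent one-step bound relates the allowed violation $\delta$ and the conservativeness $\epsilon$ of the comparator to the radius $R$ of the task distribution, under a state-visitation assumption. We give an anytime-safe algorithm that uses $K$ policy evaluations, needs $\delta+\epsilon$ only of order $R/K$, and has an optimality gap of order $\mathcal{V}ar/K$, up to factors of $\log K$. It needs neither a visitation assumption nor Slater's condition. For $K$ up to the effective horizon, both orders are optimal up to logarithms. Below this threshold, no algorithm improves in the worst case on the square-root gap of the unadapted policy. Given a safe fallback policy, we also obtain zero violation against the true optimum at a nearly optimal rate.

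## 1 Introduction

In safe meta-reinforcement learning (safe meta-RL), a meta-policy is trained on a distribution of constrained Markov decision processes (CMDPs) and then adapted to a new task. Anytime safety requires every policy run during adaptation to satisfy that task's constraints.

Our starting point is Theorem 1 of *Safe Meta-Reinforcement Learning via Dual-Method-Based Policy Adaptation*, cited as [DMPA]. It compares one adaptation step with the optimal policy under constraints tightened by $\epsilon$, and states that

$$\text{expected gap}\le\frac{8\gamma A^{max}}{\mu(1-\gamma)^2}\mathcal{V}ar^\epsilon\quad\text{when}\quad\delta_i+\epsilon=\frac{8\gamma A_{c_i}^{max}}{\mu(1-\gamma)^2}R .$$

Here $\mu$ is the product of two state-visitation constants. The quantities $\mathcal{V}ar^\epsilon$ and $R$ are the mean and the largest KL divergence of the optimal policies from their centre. For further steps, [DMPA] proves monotonicity but no rate.

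Table 1: Gaps after $K$ exact evaluations, for bounded rewards and $p$ constraints, with constants omitted.

| Method | Anytime safe | Optimality gap | Comparator |
|---|---|---|---|
| Khattar et al. (2023) | No | $\sqrt{\lvert\mathcal S\rvert\lvert\mathcal A\rvert\mathcal{V}ar/((1-\gamma)^3K)}$ | optimum |
| Liu et al. (2021) | No | $p\log\lvert\mathcal A\rvert\log K/((1-\gamma)^5K)$ | optimum |
| [DMPA], as stated | Yes | $A^{max}\mathcal{V}ar/(\mu(1-\gamma)^2)$ | $\delta+\epsilon\sim R/\mu$ |
| Theorem 1(a) | Yes | $\mathcal{V}ar\log^2K/((1-\gamma)^2K)$ | $\delta+\epsilon\sim R\log^2K/K$ |
| Theorem 1(c), margin $\xi$ | Yes | $\mathcal{V}ar\log K/(\xi(1-\gamma)^2K)$ | optimum, $\delta=0$ |

**Main contribution.**

(i) **A better trade-off.** Theorem 1(a) divides both the gap and the required $\delta+\epsilon$ by $K$, up to logarithms. All policies are stationary and safe, even when the meta-policy lies on the constraint boundary. No constant depends on the numbers of states, actions or constraints.

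(ii) **A sharp threshold.** Theorem 2 shows that both orders are optimal up to logarithms. When $\delta+\epsilon$ falls below the threshold, the worst-case gap rises to order $\sqrt{\mathcal{V}ar}$.

(iii) **The role of the centre.** The centre of the optimal policies need not be safe, and for this reason the earlier theorem fails as stated (Proposition 4). Theorem 1(a) therefore measures variance around a safe meta-policy. Theorem 1(c) allows any centre when a fallback policy is available, and attains $\delta=\epsilon=0$.

**Related works.** Appendix A discusses earlier results and credits the techniques we borrow.

## 2 Problem Statement

**CMDP.** A task $\tau\sim\mathbb P(\Gamma)$ has standard Borel state and action spaces, a discount $\gamma\in(0,1)$, an initial law $\rho$ and a kernel $P$. It has a bounded reward $r(s,a)$ and bounded costs $c_i(s,a)$ with limits $d_i$, for $1\le i\le p$. All logarithms are natural unless a base is shown.

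**Policy.** For a stationary policy $\pi$ and a function $f(s,a)$, write $V_f^\pi,Q_f^\pi,A_f^\pi$ for the discounted value, action-value and advantage functions. Write $J_f(\pi)$ for the return from $\rho$, and $\nu^\pi$ for the normalized discounted state distribution. A policy is *$\delta$-safe* if $J_{c_i}(\pi)\le d_i+\delta_i$ for all $i$, and *safe* if this holds with $\delta=0$.

**Scales.** Call $B>0$ a *scale* of $f$ if some bounded measurable $\psi(s)$ satisfies

$$f+\gamma P\psi-\psi\ge0,\qquad Q_f^\pi-\psi\le B\quad\text{for all stationary }\pi .$$

Then $Q_f^\pi-\psi$ is the action-value function of a nonnegative reward, so it lies in $[0,B]$. Hence $|V_f^\pi-V_f^{\pi'}|\le B$, and $A_f^\pi(s,\cdot)$ has oscillation at most $B$.

Taking $\psi$ constant shows that $(\sup f-\inf f)/(1-\gamma)$ is a scale. In finite models, taking $\psi=\min_\pi V_f^\pi$ shows that $A_f^{max}/(1-\gamma)$ is also one, where $A_f^{max}=\sup_{\pi,s,a}|A_f^\pi|$.

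Let $B_0$ and $B_i$ be scales of $r$ and $-c_i$ on all tasks, and set

$$u_0=r/B_0,\qquad u_i=\big((1-\gamma)(d_i+\delta_i)-c_i\big)/B_i .$$

A subscript $i$ refers to $u_i$. A subscript $w$ in the simplex $\Delta$ on $\{0,\dots,p\}$ refers to $\sum_iw_iu_i$, which has scale 1. Thus $\delta$-safety means $J_i\ge0$ for all $i\ge1$.

**Safe meta-RL with anytime safety.** One *evaluation* runs a stationary policy $\pi$ and returns $\nu^\pi$, all $J_i(\pi)$ and all $A_i^\pi$. This is the information used by one step of [DMPA]. The agent makes at most $K$ evaluations and then outputs a policy. Everything it runs, including the output, must be $\delta$-safe.

## 3 Safe Meta-RL Framework

### 3.1 Safe policy adaptation

Fix a policy $\pi$. Let $\mathbf E_\pi[g]=\mathbb E_{s\sim\nu^\pi}[g(s)]/(1-\gamma)$, and let $\pi[q]$ be the policy proportional to $\pi e^{q}$. With $\lambda=40$, define

$$\ell_i(y)=J_i(\pi)+\mathbf E_\pi\big[\mathbb E_{a\sim y}A_i^\pi-\lambda\,\mathrm{KL}(y\|\pi)\big].$$

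With these coefficients, the adaptation step of [DMPA] is

$$\max_y\ \ell_0(y)\quad\text{s.t.}\quad\ell_i(y)\ge0,\quad i=1,\dots,p. \tag{1}$$

We use (1) to choose multipliers and to certify the output. Between two uses of (1), we approximate an implicit update, in which the advantage is that of the *new* policy. The approximating policies could be unsafe, so each receives a small correction.

### 3.2 Safe meta-policy training

Meta-training maximizes the expected reward of the adapted policy over meta-policies that are $\delta$-safe on all tasks. We prove a bound for each such meta-policy $\pi_\phi$, so a maximizer inherits the best of these bounds. With a fallback policy, the maximization is unconstrained.

## 4 Algorithm

### 4.1 Dual method for safe policy adaptation

For $w\in\Delta$, let $z_w=\pi[A_w^\pi/\lambda]$. The Gibbs variational formula gives

$$G(w):=\max_y\sum_iw_i\ell_i(y)=\sum_iw_i\ell_i(z_w)=J_w(\pi)+\lambda\,\mathbf E_\pi\big[\log\mathbb E_{a\sim\pi}e^{A_w^\pi/\lambda}\big].$$

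**Proposition 1.** *Let $\pi$ be $\delta$-safe. Let $t$ be the largest number such that $G(w)\ge w_0t$ on $\Delta$, and let $w$ minimize $G(w)-w_0t$. Then*

$$G(w)=w_0t,\qquad\ell_0(z_w)\ge t\ge J_0(\pi),\qquad\ell_i(z_w)\ge0\quad(i\ge1),$$

*and $z_w$ solves (1).*

### 4.2 Corrected policy adaptation

Let $\langle Z,Z'\rangle=\mathbf E_\pi[\mathrm{Cov}_{a\sim\pi}(Z,Z')]$, with seminorm $\|\cdot\|$.

**Algorithm 1.** Set $\pi_1=\pi_\phi$ and

$$m=\lceil\log_4(K+1)\rceil,\quad N=\lceil K/(m+1)\rceil,\quad\eta=2^{-14}/m,\quad\kappa=24\eta^24^{-m}.$$

For $k=1,\dots,N$:

1. Evaluate $\pi=\pi_k$. Compute $t_k$, $w=w^k$ and $z_k=z_w$ by Proposition 1. If $k=N$, stop.
2. Set $y^0=\pi$ and $q^0=0$. For $j=0,\dots,m$, evaluate $y^j$ if $j\ge1$, and set
$$v\in\arg\min_{v\in\Delta}\big\|\eta(A_w^{y^j}-A_w^\pi)+\kappa A_v^\pi\big\|,\qquad q^{j+1}=\eta A_w^{y^j}+\kappa A_v^\pi,\qquad y^{j+1}=\pi[q^{j+1}].$$
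3. Set $\pi_{k+1}=y^{m+1}$.

Output the $z_k$ with the largest $t_k$.

The algorithm makes $(N-1)(m+1)+1\le K$ evaluations. Every update has a closed softmax form once the $(p+1)$-dimensional weights are found.

### 4.3 Adaptation with a fallback policy

A stationary policy has *margin* $\xi\in(0,1]$ if $J_{c_i}\le d_i-\xi B_i$ for all $i$ and all tasks. Suppose that a fallback policy $\pi_b$ with margin $\xi$ is known, and set $\delta=0$.

**Algorithm 2.** Run Algorithm 1 from any $\pi_\phi$, with the following changes.

- Use $\eta=2^{-9}$, $\kappa=0$, and the utilities $u_0'=\xi u_0/(1+\xi)$ and $u_i'=(\xi u_0+u_i)/(1+\xi)$.
- Let $w^k$ minimize the corresponding function $G$, and set $t_k=G(w^k)$.
- Evaluate a policy by running it in a random fraction $\xi$ of the episodes. Run $\pi_b$ in the other episodes.
- For the selected $z_k$, let $\bar c=\max\{0,-\min_{i\ge1}\ell_i(z_k)\}$, with $\ell_i$ taken for the original $u_i$ at $\pi_k$. Output the episode-level mixture that runs $\pi_b$ with probability $\bar c/(\bar c+\xi)$ and $z_k$ otherwise.

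## 5 Theoretical Results

All proofs are in Appendix B.

### 5.1 Monotonic improvement and anytime safety

**Proposition 2.** *In Algorithm 1, for all $0\le i\le p$ and $j\ge1$,*

$$J_i(z_k)\ge\ell_i(z_k),\qquad J_i(y^j)\ge(1-\lambda\eta)J_i(\pi_k)+\lambda\eta\,\ell_i(z_k).$$

*Consequently, if $\pi_\phi$ is $\delta$-safe, then every policy produced is $\delta$-safe and earns at least the reward of the $\pi_k$ from which it was built.*

### 5.2 Near-optimality and safety guarantee

We view discounting as ending the episode with probability $1-\gamma$ after each step. For a possibly history-dependent comparator $\pi^\circ$, let $\Phi(\pi)$ be the KL divergence from the episode law of $\pi^\circ$ to that of $\pi$. Define

$$\omega_K=\min\Big\{171,\frac{2^{15}m(m+1)}K\Big\},\qquad\omega_K'=\min\Big\{171,\frac{2^{10}(m+1)}K\Big\}.$$

**Proposition 3.** *Let $G_k$ be the function $G$ at $\pi_k$. For every $\pi^\circ$, some $k\le N$ in Algorithm 1 satisfies*

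$$J_{w^k}(\pi^\circ)-G_k(w^k)\le\omega_K\Phi(\pi_\phi),$$

*with strict inequality if $\Phi(\pi_\phi)>0$. The same holds for Algorithm 2, with its utilities and with $\omega_K'$.*

**Definitions.** Let $\pi^\tau_{*,[\epsilon]}$ be a stationary optimal policy for the limits $d_i-\epsilon$, assumed to exist. Put

$$D_\tau=\mathbb E_{s\sim\nu^{\pi^\tau_{*,[\epsilon]}}}\mathrm{KL}\big(\pi^\tau_{*,[\epsilon]}\|\pi_\phi\big),\qquad\mathcal{V}ar^\epsilon=\mathbb E_\tau D_\tau,\qquad R^\epsilon=\sup_\tau D_\tau .$$

This is the state weighting of Khattar et al. (2023). Write $\bar D_\tau$ for the version weighted by $\nu^{\pi_\phi}$, which is the one in [DMPA]. For the output $\pi^\tau$, let

$$\mathrm{Gap}^\epsilon=\mathbb E_\tau\big[J_r(\pi^\tau_{*,[\epsilon]})-J_r(\pi^\tau)\big].$$

**Theorem 1.** *Let $K\ge1$.*

*(a) Let $\pi_\phi$ be $\delta$-safe on all tasks. Algorithm 1 runs only $\delta$-safe stationary policies, and $\mathrm{Gap}^\epsilon\le5B_0\sqrt{\mathcal{V}ar^\epsilon/(1-\gamma)}$. Moreover,*

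$$\delta_i+\epsilon\ge\frac{\omega_KB_i}{1-\gamma}R^\epsilon\ \text{ for all }i\quad\Longrightarrow\quad\mathrm{Gap}^\epsilon\le\frac{\omega_KB_0}{1-\gamma}\mathcal{V}ar^\epsilon. \tag{2}$$

*(b) If $\pi_\phi$ has margin $\xi$, then Algorithm 1 with $\delta=0$ satisfies*

$$\mathrm{Gap}^0\le\Big(1+\frac1\xi\Big)\frac{\omega_KB_0}{1-\gamma}\mathcal{V}ar^0. \tag{3}$$

*(c) If $\pi_b$ has margin $\xi$, then Algorithm 2 has zero violation for every $\pi_\phi$, safe or not. It satisfies (3) with $\omega_K'$ in place of $\omega_K$.*

*(d) Implication (2) and parts (b) and (c) also hold with $\bar D_\tau$ in place of $D_\tau$, and $353$ in place of $\omega_K$ and $\omega_K'$.*

*Each bound holds task by task, with that task's divergence in place of $\mathcal{V}ar$ and $R$.*

For finite models, taking $B_0=A^{max}/(1-\gamma)$ in (d) gives the form of the bound in [DMPA], with an absolute constant in place of $8\gamma/\mu$. Parts (a)–(c) add the decay in $K$. Some safety hypothesis on the centre, or a fallback, is needed even for the earlier statement.

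**Proposition 4.** *For all small $x>0$, there is a one-state, two-task problem that satisfies Assumptions 1 and 2 of [DMPA] and has the following property. At $\epsilon=0$, Theorem 1 of [DMPA] asserts a gap of $O(x^2)$. With the parameters of that theorem, every feasible meta-policy has gap $1-O(1/\log(1/x))$.*

### 5.3 Lower bounds

In the next theorem the learner knows the task family and may evaluate any $K$ stationary policies, even unsafe ones. Its output may depend on the history, but must be $\delta$-safe.

**Theorem 2.** *Let $\gamma\ge1/2$, $B=1/(1-\gamma)$, $1\le K\le B$ and $0<V\le1$. Put $L=(K+1)\log(2K+4)$ and $c=2^{-12}$. In each case below there is a task family, with one constraint and with rewards and costs in $[0,1]$, and a policy $\pi_\phi$ with $R^\epsilon/(1-\gamma)\le V$. Every deterministic learner has at least the stated gap on some task.*

*(i) If $\delta+\epsilon\le cBV/L$: the policy $\pi_\phi$ is safe, and the gap is $cB\sqrt V$.*

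*(ii) For any $\delta,\epsilon\ge0$: the policy $\pi_\phi$ is safe, and the gap is $cBV/L$.*

*(iii) If $\delta=\epsilon=0$ and $0<\xi\le1/8$: there is a fallback with margin $\xi$, and the gap is $cB\min\{1,V/(\xi L)\}$.*

*With $\bar D_\tau$ in place of $D_\tau$, these statements hold with $L=2\log(2K+4)$.*

*Suppose that evaluations may be perturbed by a fixed, arbitrarily small $\zeta>0$ (in supremum norm, and in total variation for $\nu$). Then the same bounds hold in expectation over a distribution of finite tasks, for randomized learners that know the distribution.*

Thus the minimax gap is $\Theta(B\sqrt V)$ when $\delta+\epsilon\lesssim BV/(K\log 2K)$. It is $BV/K$ up to logarithms when $\delta+\epsilon\gtrsim BV\log^2(2K)/K$. Case (iii) matches Theorem 1(c), up to $O(\log^2 2K)$, jointly in $K$, $\xi$, $V$ and the horizon. The statement about $\bar D_\tau$ shows that the constant in Theorem 1(d) cannot decay faster than $1/\log K$ in this range.

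## 6 Conclusion

Anytime-safe adaptation with $K$ evaluations has a threshold at $\delta+\epsilon\approx R/K$. Above it, a corrected softmax update attains a gap of about $\mathcal{V}ar/K$. Below it, adaptation gains at most a constant factor in the worst case. A fallback policy with a margin allows zero violation against the true optimum.

# Appendix

## A Related Works

**Safe meta-RL.** Xu & Zhu (2024) bound the unconstrained one-step gap by a task variance. Xu & Zhu (2025) present a framework closely related to [DMPA]. Our statement numbers and Proposition 4 refer only to [DMPA]. Ni & Kamgarpour (2026) obtain test-time safety from samples, at a cost governed by a covering number of the task distribution. Their information model is not comparable with ours. We borrow their use of mixtures with a fallback.

**Solutions of CMDPs.** The surrogate in (1) descends from Kakade & Langford (2002), Schulman et al. (2015) and Achiam et al. (2017). Liu et al. (2021) and Lu et al. (2026) prove global rates without keeping all iterates feasible. Milosevic et al. (2024) prove safety and convergence for a continuous-time flow, and bound the violation of their practical update.

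**Techniques.** The KL potential is standard (Agarwal et al., 2021), as is its link to mirror descent on occupancy measures (Neu et al., 2017; Li & Tsuchiya, 2026). Approximating an implicit step by fixed-point iterations follows Nemirovski (2004).

Our auxiliary estimates adapt standard arguments for BMO martingales (Kazamaki, 1994), and we claim no novelty for them. The contraction follows Tevzadze (2008); Bai et al. (2026) use BMO estimates for gradient flows in diffusion control. The stopping arguments are related to Hellinger subadditivity (Foster et al., 2024).

The minimum-norm choice of $v$ resembles Désidéri (2012). The lower bound uses a resisting oracle in the sense of Nemirovski & Yudin (1983). The main new step is the correction, which keeps all inner iterates feasible without a margin and is small enough to preserve the rate.

## B Analysis and Proof

### B.1 Auxiliary results

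Fix a task and a stationary policy $\pi$. Sums over $t$ run until the episode ends, and all functions vanish afterwards. Unmarked expectations are under $\pi$, and $\mathbb E^\circ$ is under $\pi^\circ$. We write var and cov for moments over $a\sim\pi(\cdot|s)$. For bounded $b(s)$ and $Z(s,a)$, put

$$\mathcal Gb(s)=\mathbb E_s\sum_tb(s_t),\quad|b|_1=\mathbf E_\pi|b|,\quad|b|_*=\sup_s\mathcal G|b|(s),\quad\|Z\|_*^2=|\mathrm{var}Z|_* .$$

Both $\|\cdot\|$ and $\|\cdot\|_*$ ignore functions of the state alone. By Cauchy–Schwarz, $|\mathrm{cov}(Z,Z')|_1\le\|Z\|\|Z'\|$, and likewise for the starred norms. For adapted $X_t\ge0$,

$$\mathbb E\sum_tX_t|b(s_t)|\le|b|_*\,\mathbb E\sup_tX_t. \tag{4}$$

To see this, write $X_t=\int_0^\infty1\{X_t>x\}\,dx$ and condition at the first time that $X_t>x$.

Below, $f$ is any function of scale 1 and $A=A_f^\pi$. We use the performance difference identity $J_f(\pi^\circ)-J_f(\pi)=\mathbb E^\circ\sum_tA(s_t,a_t)$. We also use the Gibbs inequality $\mathbb E_{P'}X\le\mathrm{KL}(P'\|P'')+\log\mathbb E_{P''}e^X$.

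**Lemma 1.** *We have $\|A\|_*\le1$. If $Z=\gamma P\mathcal Gb$, then for every integer $m\ge1$,*

$$\|Z\|_*\le\sqrt2\,|b|_*,\qquad\|Z\|^2\le2|b|_*|b|_1,\qquad|\langle Z,A\rangle|\le3m|b|_1+4^{1-m}|b|_*\|A\|^2 .$$

*Proof.* After shaping by $\psi$, we may assume $f\ge0$ and $0\le Q\le1$. Then $Q^2\le2f+\gamma P(V^2)$, so

$$\mathrm{var}Q\le2\,\mathbb E_{a\sim\pi}f+\gamma P^\pi V^2-V^2.$$

Applying $\mathcal G$ gives $\mathcal G\,\mathrm{var}Q\le2V-V^2\le1$.

Let $U=\mathcal Gb$. Since $\mathbb E_{a\sim\pi}Z=U-b$, we have $\mathrm{var}Z\le\gamma P^\pi U^2-U^2+2Ub$. Hence $\mathcal G\,\mathrm{var}Z\le2|b|_*\,\mathcal G|b|$, which gives the first two bounds on $Z$.

Let $M_t=\sum_{j<t}A(s_j,a_j)$ and $M^*=\sup_t|M_t|$. The Markov property gives $\langle Z,A\rangle=\mathbb E\sum_tM_tb(s_t)$. By (4),

$$|\langle Z,A\rangle|\le3m|b|_1+|b|_*\,\mathbb E(M^*-3m)_+ .$$

Kolmogorov's maximal inequality gives $\Pr(M^*\ge2)\le\|A\|^2/4$. When $|M_t|$ first reaches $3k-1$, it is below $3k$. Since $\|A\|_*\le1$, it then reaches $3k+2$ with conditional probability at most $1/4$. So $\Pr(M^*\ge3k-1)\le4^{-k}\|A\|^2$, and

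$$\mathbb E(M^*-3m)_+\le3\sum_{k\ge m}4^{-k}\|A\|^2=4^{1-m}\|A\|^2.\qquad\square$$

**Lemma 2.** *Let $\Phi=\Phi(\pi)$. For bounded $g(s)\ge0$ and $\theta\ge1$,*

$$\mathbb E^\circ\sum_tg(s_t)\le2|g|_*\Phi+2|g|_1, \tag{5}$$

$$|J_f(\pi^\circ)-J_f(\pi)|\le(\theta+2/\theta)\Phi+(2/\theta)\|A\|^2. \tag{6}$$

*Proof.* Let $X=\sum_tg(s_t)$, and assume $|g|_*>0$. Ordering the time indices and conditioning gives Khasminskii's bound $\mathbb EX^n\le n!\,|g|_1|g|_*^{n-1}$. Thus $\log\mathbb Ee^{X/(2|g|_*)}\le|g|_1/|g|_*$, and the Gibbs inequality gives (5).

Since $e^x\le1+x+x^2$ for $|x|\le1$, at each step we have

$$|\mathbb E_{a\sim\pi^\circ_t}A|\le\theta\,\mathrm{KL}(\pi_t^\circ\|\pi)+\mathrm{var}A/\theta.$$

Sum under $\pi^\circ$, use the chain rule for KL, and apply (5) to $\mathrm{var}A$. This gives (6). $\square$

Call $q$ *small* if $\|q\|_*\le1/40$ and each $q(s,\cdot)$ has oscillation at most $1/40$.

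**Lemma 3.** *Let $q,q'$ be small. Write $y=\pi[q]=(1+h)\pi$ and $y'=\pi[q']=(1+h')\pi$. At each state,*

$$\mathrm{var}(h-h')\le1.03^2\,\mathrm{var}(q-q'),\qquad0.48\,\mathrm{var}(q-q')\le\mathrm{KL}(y'\|y)\le\mathrm{var}(q-q'), \tag{7}$$

$$|\mathbb E_{a\sim y}A-\mathrm{cov}(q,A)|\le\mathrm{var}\,q. \tag{8}$$

*Furthermore,*

$$\|A_f^y\|_*\le1.04,\qquad\|A_f^y-A_f^{y'}\|_*\le2\|q-q'\|_*, \tag{9}$$

$$\big|J_f(y)-J_f(\pi)-\mathbf E_\pi\mathbb E_{a\sim y}A\big|\le17\|q\|^2,\qquad\big|J_f(y)-J_f(\pi)-\langle q,A\rangle\big|\le18\|q\|^2. \tag{10}$$

*Proof.* Let $d=q-q'$ and $y_\theta=\pi[q'+\theta d]$ for $\theta\in[0,1]$. Its density with respect to $\pi$ lies in $[e^{-1/40},e^{1/40}]$. So variances under $y_\theta$ and $\pi$ agree within these factors.

The $\theta$-derivative of the density is the density times $d-\mathbb E_{y_\theta}d$. Also $\mathrm{KL}(y'\|y)=\int_0^1(1-\theta)\mathrm{Var}_{y_\theta}d\,d\theta$. These two facts give (7).

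For $q'=0$, the second derivative of $\mathbb E_{y_\theta}A$ is $\mathbb E_{y_\theta}[(A-\mathbb E_{y_\theta}A)(q-\mathbb E_{y_\theta}q)^2]$. Its absolute value is at most $1.03\,\mathrm{var}\,q$, which gives (8).

For (9), put $Z=Q_f^y-Q_f^{y'}$. Subtracting the Bellman equations gives

$$Z=\gamma P\mathcal Gb,\qquad b=\mathrm{cov}(h-h',Q_f^y)+\mathrm{cov}(h',Z). \tag{11}$$

By Lemma 1 and (7),

$$\|Z\|_*\le1.46\big(\|q-q'\|_*\|Q_f^y\|_*+\|q'\|_*\|Z\|_*\big).$$

Taking $q'=0$ gives $\|Q_f^y\|_*\le1+0.037\|Q_f^y\|_*$, and so the first bound in (9). Substituting it back gives the second.

For (10), let $e=\mathrm{cov}(h,A)$ and $L_t=\prod_{j<t}(1+h(s_j,a_j))$. The first difference in (10) equals $\mathbb E\sum_t(L_t-1)e(s_t)$. Let $T$ be the first time that $L_t>2$. Orthogonality of martingale increments gives $\mathbb E(L_T-1)^2\le4\|h\|^2$.

By Cauchy–Schwarz, (4) and Doob's inequality, the terms with $t<T$ contribute in absolute value at most

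$$\|h\|\Big(\mathbb E\sup_{t\le T}(L_t-1)^2\Big)^{1/2}\le4\|h\|^2 .$$

The terms with $t\ge T$ contribute

$$\mathbb E\big[L_T(V_f^y-V_f^\pi)(s_T)-\mathcal Ge(s_T);\,T<\infty\big].$$

Here $|V_f^y-V_f^\pi|\le1$ and $|\mathcal Ge|\le1$. Also $L_T+1\le3(L_T-1)^2$ on $\{T<\infty\}$. So this part is at most $12\|h\|^2$ in absolute value. The total is $16\|h\|^2\le17\|q\|^2$. The second bound in (10) follows from (8). $\square$

### B.2 Proof of Proposition 1

The function $t\mapsto\min_w(G(w)-w_0t)$ is continuous and nonincreasing, and it tends to $-\infty$. It is nonnegative at $t=J_0(\pi)$, because $G(w)\ge J_w(\pi)$. So the largest admissible $t$ exists, and the minimum there is zero.

Differentiating the last formula for $G$ gives $\partial_iG=\ell_i(z_w)+\lambda\mathbf E_\pi\mathrm{KL}(z_w\|\pi)$. First-order optimality on the simplex therefore yields

$$\ell_i(z_w)-t\,1\{i=0\}\ge G(w)-w_0t\qquad(0\le i\le p). \tag{12}$$

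The right side is zero, which proves the inequalities. Any feasible $y$ satisfies $G(w')\ge w_0'\ell_0(y)$ for all $w'$, so $\ell_0(y)\le t$. Hence $z_w$ solves (1). $\square$

### B.3 Proof of Proposition 2

Consider one pass through step 2 of either algorithm. Drop the superscript $\pi$ from advantages. Put $\sigma=\|A_w\|$ and $x^j=q^j-\eta A_w$.

**Lemma 4.** *For $1\le j\le m+1$, the function $q^j$ is small and*

$$\|q^j\|_*\le2\eta,\qquad\|q^j\|\le2\eta\sigma,\qquad\|x^j\|\le10\eta^2\sigma .$$

*Also $\|q^{m+1}-q^m\|_*\le2^{-7}4^{-m}$. In Algorithm 1, for every $i$ and for the $v$ defining $q^j$,*

$$\langle x^j,A_i\rangle\ge-9m\eta^2\sigma^2,\qquad\kappa\|A_v\|^2\le38m\eta^2\sigma^2 .$$

*Proof.* We have $\eta\le2^{-9}$ and $\kappa\le6\eta^2$. The claims about $q^j$ hold for $q^0=0$. Assume them for $q^j$, and write $y^j=(1+h)\pi$.

By (11), $Z=Q_w^{y^j}-Q_w^\pi$ equals $\gamma P\mathcal Gb$ with $b=\mathrm{cov}(h,Q_w^{y^j})$. Lemma 3 gives

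$$|b|_*\le2.2\eta,\qquad|b|_1\le2.06\,\eta\sigma(\sigma+\|Z\|).$$

Lemma 1 then gives $\|Z\|^2\le10\eta^2\sigma(\sigma+\|Z\|)$. Hence $\|Z\|\le4\eta\sigma$ and $|b|_1\le3\eta\sigma^2$.

Comparing the minimizer $v$ with the choice $v=w$ yields

$$\|x^{j+1}\|\le\eta\|Z\|+\kappa\sigma\le10\eta^2\sigma,$$

so $\|q^{j+1}\|\le2\eta\sigma$. By (9), both $\|q^{j+1}\|_*$ and the oscillation of $q^{j+1}$ are at most $1.04\eta+\kappa\le2\eta$. This closes the induction.

Let $e_j=\|q^{j+1}-q^j\|_*$. Then $e_0\le2\eta$, and (9) gives $e_j\le2\eta e_{j-1}+2\kappa$. So $e_m\le(2\eta)^{m+1}+4\kappa\le2^{-7}4^{-m}$.

In Algorithm 1, the last bound of Lemma 1 and the value of $\kappa$ give

$$\eta|\langle Z,A_v\rangle|\le9m\eta^2\sigma^2+\tfrac\kappa2\|A_v\|^2.$$

First-order optimality of $v$ now gives, for every $i$,

$$\langle x^{j+1},A_i\rangle\ge\langle x^{j+1},A_v\rangle=\eta\langle Z,A_v\rangle+\kappa\|A_v\|^2\ge-9m\eta^2\sigma^2+\tfrac\kappa2\|A_v\|^2 .$$

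This is the first of the two remaining claims. For the second, average over $i$ with weights $w$ and use $\langle x^{j+1},A_w\rangle\le10\eta^2\sigma^2$. $\square$

*Proof of Proposition 2.* The function $A_w/\lambda$ is small, and $0.48\lambda\ge17$. So (7) and (10) give $J_i(z_k)\ge\ell_i(z_k)$. This argument also applies to the $z_k$ of Algorithm 2.

By (7) and (8),

$$\lambda\big(\ell_i(z_k)-J_i(\pi)\big)\le\langle A_w,A_i\rangle+\sigma^2/\lambda-0.48\sigma^2\le\langle A_w,A_i\rangle-0.4\sigma^2 .$$

By (10) and Lemma 4,

$$J_i(y^j)-J_i(\pi)\ge\eta\langle A_w,A_i\rangle-(9m+72)\eta^2\sigma^2\ge\eta\big(\langle A_w,A_i\rangle-0.4\sigma^2\big).$$

Together these give the second inequality. Safety and improvement follow by induction from Proposition 1, since $\lambda\eta\le1$. $\square$

### B.4 Proof of Proposition 3

Assume $\Phi(\pi_\phi)<\infty$, and write $g_k=J_{w^k}(\pi^\circ)-G_k(w^k)$. By (7),

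$$G(w)=J_w(\pi)+\lambda\,\mathbf E_\pi\mathrm{KL}(\pi\|z_w)\ge J_w(\pi)+0.012\sigma^2. \tag{13}$$

Combining this with (6) at $\theta=170$ gives $g_1\le170.02\,\Phi(\pi_\phi)$. This proves the bound with constant 171.

For the other bound, define $\pi_{N+1}$ by one further pass, used only in the analysis. In any pass, let $y'=y^m$, $y=y^{m+1}$ and $q=q^{m+1}=\eta A_w^{y'}+\kappa A_v$. Average $\log(y/\pi)$ under $y'$ and use $\mathbb E_{y'}A_w^{y'}=0$. This gives

$$-\log\mathbb E_{a\sim\pi}e^q=\mathrm{KL}(y'\|\pi)-\kappa\,\mathbb E_{y'}A_v-\mathrm{KL}(y'\|y)\ge-\kappa^2\mathrm{var}A_v-\mathrm{KL}(y'\|y),$$

where the last step is the Gibbs inequality. Hence, pointwise,

$$\log(y/\pi)\ge\eta A_w^{y'}+\kappa A_v-\kappa^2\mathrm{var}A_v-\mathrm{var}(q^{m+1}-q^m).$$

Sum this under $\pi^\circ$. The left side becomes $\Phi(\pi)-\Phi(y)$. On the right, apply the performance difference identity to the first term, (6) with $\theta=1$ to the second, and (5) to the last two. We obtain

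$$\Phi(\pi)-\Phi(y)\ge\eta\big(J_w(\pi^\circ)-J_w(y')\big)-\beta\Phi(\pi)-4\kappa\|A_v\|^2-2\|q^{m+1}-q^m\|^2,$$

where $\beta=5\kappa+2(2^{-7}4^{-m})^2\le1/(2K)$.

Lemma 4 and (10) give

$$J_w(y')\le J_w(\pi)+3\eta\sigma^2,\qquad2\|q^{m+1}-q^m\|^2\le800\eta^4\sigma^2\le\eta^2\sigma^2.$$

After replacing $J_w(y')$ by $J_w(\pi)$, the errors proportional to $\sigma^2$ total at most $156m\eta^2\sigma^2$ in Algorithm 1, and at most $4\eta^2\sigma^2$ in Algorithm 2. Both are at most $0.012\eta\sigma^2$. By (13),

$$\Phi(\pi_{k+1})\le(1+\beta)\Phi(\pi_k)-\eta g_k .$$

Let $g=\min_kg_k$. If $g<0$, there is nothing to prove. Otherwise, iterating gives

$$0\le\Phi(\pi_{N+1})\le e^{1/2}\Phi(\pi_\phi)-\eta Ng.$$

The claim follows from $e^{1/2}<2$ and $N\ge K/(m+1)$. $\square$

### B.5 Proof of Theorem 1

Fix a task. Let $\pi^*$ be its comparator, and let $\omega$ be the constant of the algorithm in use. We first choose a policy $\pi^\circ$ and numbers $e,\Psi$ such that, with $\Phi=\Phi(\pi_\phi)$,

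$$|J_f(\pi^\circ)-J_f(\pi^*)|\le e\ \text{ for all }f\text{ of scale }1,\qquad\omega\Phi+e\le\Psi. \tag{14}$$

For parts (a)–(c), take $\pi^\circ=\pi^*$, $e=0$ and $\Psi=\omega D_\tau/(1-\gamma)$.

For part (d), put $\bar\Phi=\bar D_\tau/(1-\gamma)$ and assume it is finite. Let $L_t$ be the likelihood ratio of $\pi^*$ to $\pi_\phi$ over the actions before time $t$. Let $T$ be the first time that $L_t>2$. Let $\pi^\circ$ follow $\pi^*$ before $T$ and $\pi_\phi$ from then on. Then

$$\Phi=\mathbb E^{\pi_\phi}\sum_{t<T}L_t\,\mathrm{KL}(\pi^*\|\pi_\phi)(s_t)\le2\bar\Phi .$$

The first condition in (14) holds with $e=\Pr^\circ(T<\infty)$. Under $\pi_\phi$ this event has probability at most $e/2$. Data processing gives $\Phi\ge(\log2-\frac12)e$, so $e\le11\bar\Phi$. Since $\omega\le171$, condition (14) holds with $\Psi=353\bar\Phi$.

The proofs of (2), (b) and (c) below use only (14), so they also prove (d).

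**A consequence of Proposition 3.** For Algorithm 1 and any comparator $\pi^\circ$,

$$\min_{i\ge1}J_i(\pi^\circ)\ge\omega\Phi\quad\Longrightarrow\quad J_0(\pi^\tau)\ge J_0(\pi^\circ)-\omega\Phi. \tag{15}$$

If $\Phi=0$, this follows from Proposition 2. Otherwise, Propositions 1 and 3 give a $k$ with

$$w_0^k\big(J_0(\pi^\circ)-t_k\big)+\sum_{i\ge1}w_i^kJ_i(\pi^\circ)<\omega\Phi .$$

The left side is a convex combination, so $J_0(\pi^\circ)-t_k<\omega\Phi$. Finally, $J_0(\pi^\tau)\ge\max_kt_k$.

**Part (a).** Safety is Proposition 2. The hypothesis of (2) gives $J_i(\pi^*)\ge(\delta_i+\epsilon)/B_i\ge\Psi$. So (14) and (15) give $J_0(\pi^\tau)\ge J_0(\pi^*)-\Psi$.

For the square-root bound, take $\pi^\circ=\pi^*$. If $0<\Phi\le1$, then (6) with $\theta=\Phi^{-1/2}$ gives $J_0(\pi^*)-J_0(\pi_\phi)\le5\sqrt\Phi$. For other values of $\Phi$ this inequality is trivial. The output is at least as good as $\pi_\phi$.

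**Part (b).** Let $\theta=\Psi/\xi$. If $\theta\ge1$, the claim is trivial. Otherwise consider the episode-level mixture $(1-\theta)\pi^\circ+\theta\pi_\phi$. By convexity its divergence is at most $\Phi$. It has $J_i\ge\theta\xi-e\ge\omega\Phi$ for $i\ge1$, and $J_0\ge J_0(\pi^*)-e-\theta$. By (15), the normalized gap is at most $\Psi+\Psi/\xi$.

**Part (c).** Each evaluation mixture has $J_i\ge J_i(\pi_b)-\xi\ge0$. Let $z$ be the selected policy, and let $t=\max_kt_k$. The output is safe because $J_i(z)\ge\ell_i(z)\ge-\bar c$.

Every utility $u_i'$ has return at least $\xi J_0(\pi^*)/(1+\xi)$ under $\pi^*$. So Proposition 3 and (14) give

$$t\ge\frac{\xi}{1+\xi}J_0(\pi^*)-\Psi.$$

The first-order argument for (12), applied to a minimizer of $G$, gives $\ell_i'(z)\ge t$ for all $i$. Here $\ell_0'\le\xi\ell_0/(1+\xi)$, and $\ell_i'=(\xi\ell_0+\ell_i)/(1+\xi)$ for $i\ge1$. Hence $\xi\ell_0(z)-\bar c\ge(1+\xi)t$. Mixing with $\pi_b$ loses at most $\bar c/\xi$, so

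$$J_0(\pi^\tau)\ge\ell_0(z)-\bar c/\xi\ge J_0(\pi^*)-(1+1/\xi)\Psi .$$

In each part, multiply by $B_0$ and average over tasks, using Jensen's inequality for the square root. $\square$

### B.6 Proof of Proposition 4

Take one state, $\gamma=1/2$, and three actions with rewards $0,1,1$. Write a policy as $(p_0,p_1,p_2)$. The two equiprobable tasks $\tau=\pm1$ impose

$$p_1+p_2\le\tfrac12,\qquad|p_1-p_2-\tau x(p_1+p_2)|\le x^2 .$$

These are three linear cost constraints, and adding constants makes the costs nonnegative. The visitation assumption holds with $\mu=1$. The policy with $p_1=p_2=x/4$ is strictly feasible for both tasks.

The constraints can be tightened only by $O(x^2)$. Every conservative optimum therefore lies within $O(x)$ of $(\frac12,\frac14,\frac14)$. So the variance, the radius and the violations $\delta_i$ prescribed in [DMPA] are all $O(x^2)$.

A feasible meta-policy satisfies the constraints of both tasks up to $O(x^2)$. Subtracting them gives $p_1+p_2=O(x)$.

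The prescribed KL coefficient is 4, and the meta-policy itself has surrogate objective zero. So the adapted policy $p'$ satisfies $\mathrm{KL}(p'\|p)\le1/4$. On the other hand,

$$\mathrm{KL}(p'\|p)\ge(p_1'+p_2')\log\frac1{p_1+p_2}-\log2.$$

Its return is therefore $O(1/\log(1/x))$, while the optimal return is 1. $\square$

The step that fails in [DMPA] is its Lemma 7, which bounds a first-order change in cost by a KL divergence.

### B.7 Proof of Theorem 2

Throughout this proof, returns, $\delta$ and $\epsilon$ are divided by $B$. Put $n=K+1$, and use $M=2K+4$ actions.

**The lock.** There are $n$ layers, each a copy of $[0,1]$. All states of layer 1 are *good*. In each later layer, a set of measure $1/M$ is good and the rest is *bad*. Each good state has one action as its *key*. Transitions to the next layer are as follows.

- The key of a good state leads to a uniform good state.
- Any other action at a good state leads to a uniform bad state.
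- Every action at a bad state leads to a uniform state.

Layer $n+1$ consists of two absorbing states, success (good) and failure (bad). There, "uniform" means success with probability $1/M$. Tasks differ only in their labels, that is, in the good sets and the keys.

At the initial state, one action, *go*, enters layer 1 uniformly with probability $\alpha$ and otherwise leads directly to success. All other actions lead to an absorbing state with zero reward and cost. Rewards and costs, specified below, are constant on layers $1,\dots,n$.

**What an evaluation reveals.** For a stationary policy, let $p_h$ be its average probability of playing the key over the good states of layer $h$. Let $g_h$ be the probability that its state in layer $h$ is good, given entry. Then

$$g_{h+1}=1/M+g_h(p_h-1/M).$$

The difference between the average values of good and bad states in layer $h$ equals $\gamma(p_h-1/M)$ times that difference in layer $h+1$.

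Suppose that $p_1=\dots=p_h=1/M$. Then the action values are constant on each layer before $h$, and the visitation is uniform on layers up to $h+1$. So the answer depends only on the policy and the labels of layers $h,\dots,n$. For any policy, call the answer computed as if these equalities held the *reference answer at level $h$*.

**The adversary.** Lyapunov's convexity theorem states that a finite-dimensional nonatomic vector measure has convex range. So $[0,1]$ can be split into any given number of cells on which finitely many prescribed integrable functions have equal integrals.

On receiving query $k$, split layer $h=n-k+1$ into $M^2$ such cells. Do this for the constant function and for the action probabilities of the first $k$ queries. Declare $M$ of the cells good, one for each key. Then $p_h=1/M$ for all these queries. Return the reference answer at level $h$.

After the output is announced, split layer 1 into $M$ cells in the same way. Include among the functions the output's action probabilities in that layer, conditional on entry. All answers given are now exact for the resulting task.

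The output has $g_2\le2/M$. Every policy, even one that depends on the history, has $g_{h+1}\le g_h+1/M$. Thus $g_{n+1}\le(n+1)/M=1/2$, and

$$\text{the output fails with probability at least }1/2\text{ given entry.} \tag{16}$$

Playing the keys always succeeds. Also $\gamma^{n+1}\ge1/16$, because $\gamma\ge1/2$ and $K\le B$.

**Divergence.** Inside the lock, let $\pi_\phi$ be uniform. Let the optimal policy play the keys at good states and be uniform elsewhere. The lock contributes at most $\alpha n\log M$ to $D_\tau/(1-\gamma)$. It contributes at most $\alpha(1+n/M)\log M$ to $\bar D_\tau/(1-\gamma)$. In either version this is at most $\alpha L$.

**Case (ii).** Make every initial action a go action. Use zero costs and the limit $\epsilon$, and give reward 1 only at success. With $\alpha=V/L$, (16) gives a gap of at least $\alpha/32$.

**Cases (i) and (iii).** Let $\alpha\le\xi\le1/8$. Every state reached after go has reward 1 and cost $2\xi/\gamma$. Failure has an additional cost of $1/2$. The initial state has zero reward and cost, and the limit is $\xi$. Never choosing go is a fallback with margin $\xi$.

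The $\epsilon$-conservative optimum chooses go with probability $x^*=(\xi-\epsilon)/(2\xi)$. By (16), a $\delta$-safe output that chooses go with probability $x$ satisfies $x(2\xi+\alpha/64)\le\xi+\delta$. If $\delta+\epsilon\le\alpha/384$, its gap is

$$\gamma(x^*-x)\ge\frac12\Big(\frac{\alpha}{384\xi}-\frac{\delta+\epsilon}{2\xi}\Big)\ge\frac{\alpha}{1536\,\xi}. \tag{17}$$

For (iii), take $\alpha=\min\{\xi,V/L\}$, and let $\pi_\phi$ agree with the optimum at the initial state.

For (i), take $\alpha=V/(8L)$ and $\xi=\alpha/\sqrt V$. The hypothesis of (i) gives $\delta+\epsilon\le\alpha/384$. Let $\pi_\phi$ choose go with probability $x_0=\xi/(2\xi+\alpha/2)\in[0.4,0.5]$, which makes it safe on every task. Let both policies spread their remaining initial mass uniformly.

Since $|x^*-x_0|\le\sqrt V/8$, the initial state contributes at most $(x^*-x_0)^2/(x_0(1-x_0))\le V/15$ to the divergence. The total is below $V$, and (17) equals $\sqrt V/1536$.

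In all three cases the gap is at least twice the claimed one.

**Randomized learners.** Replace each layer by $S$ states, where $M$ divides $S$. Choose the good sets uniformly and the keys independently and uniformly, independently across layers.

Consider the run in which query $k$ always receives the reference answer at level $n-k+1$. In this run, query $k$ is independent of the labels of layers $1,\dots,n-k+1$, and the output is independent of layer 1. Each corresponding $p_h$ has mean $1/M$ and variance at most $M/S$.

By the recursions above, the true and reference answers differ by at most $C\max_h|p_h-1/M|$, where the maximum is over those layers and $C$ does not depend on $S$. By Chebyshev's inequality, with probability tending to 1 as $S\to\infty$, all reference answers are $\zeta$-accurate and the output has $g_2\le2/M$.

Let the oracle return the reference answer when it is $\zeta$-accurate, and the true answer otherwise. Then (16) holds with probability tending to 1. Normalized gaps are at least $-1$, so the claimed expected bounds hold for large $S$. $\square$

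## C Limitations and Future Works

As in [DMPA], the upper bounds assume exact evaluations, and we do not analyze the cost of meta-training. The constants are not optimized: $\omega_K$ falls below its one-step value only at about $K=10^4$. The upper and lower bounds differ by $O(\log^3K)$ for Theorem 1(a) and by $O(\log^2K)$ for Theorem 1(c). The lower bounds cover $K\le1/(1-\gamma)$, and we make no optimality claim for larger $K$.
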